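# Stability and Sharp Sensitivity of One-Call Splitting Algorithms with a Quadratic Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study splitting algorithms for monotone inclusions that have constant scalar coefficients and evaluate each operator, or its resolvent, once per iteration. We assume that their fixed points encode the solutions, and that they have a quadratic Lyapunov function whose decrease follows from the defining inequalities of the operators at the evaluation points and a solution. The inertial outer reflected forward-backward algorithm is an example. For every such algorithm, with iteration map $T$, we prove

$$\sup_n\|T^ns-T^ns'\|\le K\big(\|s-s'\|+\|s-Ts\|\big),$$

where $K$ depends only on the algorithm. If a solution exists, the squared residual of the last iterate is therefore $o(1/n)$. Moreover, a change of size $\delta$ in a starting point within unit distance of a fixed point moves the whole orbit by $O(1/\sqrt{\log(1/\delta)})$. This modulus is exact for every algorithm in the class that takes a forward step on a merely monotone Lipschitz operator. The lower bound holds in a separable Hilbert space, and even for the solution to which the algorithm converges.

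**Keywords:** three operator splitting; reflected forward step; stability; last-iterate rate; modulus of continuity.

**MSC classification:** 47H05, 47H09, 47J25, 65K15, 90C25

## 1 Introduction

Let $H$ be a real Hilbert space. Let $A:H\rightrightarrows H$ be maximal monotone, $B:H\to H$ monotone and $L_1$-Lipschitz, and $C:H\to H$ a $\frac1{L_2}$-cocoercive operator. Our model problem is

$$\text{find } x^*\in H \text{ with } 0\in(A+B+C)x^*.\tag{1}$$

When $B=0$, the forward-backward algorithm solves (1) by iterating an averaged nonexpansive map. The same is true of the algorithm of Davis and Yin [8], which uses the resolvent of $B$. Nonexpansiveness gives much more than convergence. The residuals decrease, errors are never amplified, and the computed solution is a Lipschitz function of the starting point.

A forward step on $B$ requires a correction. Malitsky and Tam [14] introduced

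$$x_{n+1}=J_{\lambda A}(x_n-2\lambda Bx_n+\lambda Bx_{n-1}-\lambda Cx_n).\tag{2}$$

Shehu, Jolaoso, Okeke and Xu [18] studied

$$\begin{cases}z_n=x_n+\beta(x_n-x_{n-1}),\\ x_{n+1}=J_{\lambda A}\big(x_n-\lambda(Bx_n+Cz_n)\big)-\lambda(Bx_n-Bx_{n-1}).\end{cases}\tag{3}$$

The case $\beta=0$ of (3) is due to Yu, Zong and Tang [20], and the case $C=0$ to Csetnek, Malitsky and Tam [6]. These algorithms need only one evaluation of each operator per iteration.

Their convergence proofs compare an orbit with a solution, and give little information about two orbits. For this reason the $O(1/n)$ estimate in [18, Theorem 3.8] concerns the smallest squared step among the first $n$, rather than the last one. Yu, Zong and Tang [20, Remark 3.2] note that they know no property of their iteration map that would bring it within fixed point theory. For linear or affine $B$, nonexpansiveness of related reflected algorithms is proved by Dao, Tam and Truong [7, Lemma 3.7] and by Li et al. [13, Lemma 4.3]. For nonlinear $B$, the corresponding result in [7] again compares only with fixed points.

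Last-iterate rates have been proved one algorithm at a time for equations and variational inequalities [4, 5, 9, 10, 11]. Less is known about dependence on the starting point. Gorbunov, Loizou and Gidel [10] showed that one extragradient step can expand distances. Zhang, Yang, Karbasi and He [21] bounded the deviation between two extragradient runs, but their bound does not tend to zero with the initial error uniformly in the number of iterations. We know of no earlier modulus of continuity for (2) or (3) that is uniform in $n$ and in the operators, and of no sharp lower bound.

**Our Contributions.** We consider all one-call algorithms with constant coefficients, for any number of operators, that satisfy a consistency condition and a quadratic Lyapunov condition (Assumptions 3.1 and 3.2). For this class:

- we prove that two orbits stay within a constant multiple of their initial distance plus the length of one step, and that summable errors contribute only their sum (Theorem 3.8);
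- we deduce, when a solution exists, the rates $O(1/n)$ and $o(1/n)$ for the squared residual of the last iterate, with no reduction of the step size (Theorem 3.9);
- we determine the worst-case dependence on the starting point whenever a forward step is taken on a monotone Lipschitz operator. At unit distance from a fixed point, the modulus of continuity of both the orbit and its limit has exact order $1/\sqrt{\log(1/\delta)}$ (Theorems 3.10 and 3.12).

In other words, to fix the computed solution within $\varepsilon$, order $\varepsilon^{-2}$ correct digits of the starting point are always enough, and are sometimes needed. No choice of constant step size, inertia or memory within the class changes this order. Section 4 verifies the assumptions for (2) and (3) under explicit step size conditions. We do not estimate the constants, and we do not cover algorithms that evaluate an operator twice per iteration.

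The matrix description of algorithms and the use of multipliers follow [12, 15, 19]. Lemma 2.1 is a known combination of the transportation formula [3] with a Brøndsted–Rockafellar type estimate. Creating instability by varying a derivative along an orbit is an idea used by Attia and Koren [1] for Nesterov's method.

## 2 Preliminaries

We refer to [2] for monotone operator theory, and write $J_{\gamma M}=(I+\gamma M)^{-1}$. We treat the inclusion

$$0\in M_1x+\dots+M_mx.\tag{4}$$

Fix a partition $\{1,\dots,m\}=\mathcal A\cup\mathcal B\cup\mathcal C$ and numbers $L_i>0$ for $i\notin\mathcal A$. An *instance* consists of a real Hilbert space $H$ and operators such that:

(i) $M_i:H\rightrightarrows H$ is maximal monotone for $i\in\mathcal A$;

(ii) $M_i:H\to H$ is monotone and $L_i$-Lipschitz for $i\in\mathcal B$;

(iii) $M_i:H\to H$ is $\frac1{L_i}$-cocoercive for $i\in\mathcal C$.

Its joint graph is

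$$G=\{p=(y,g)\in H^m\times H^m:\ g^i\in M_iy^i\text{ for all }i\}.$$

Real matrices act blockwise on tuples of vectors. A *quadratic form* in a tuple is a real linear combination of inner products of its entries. Such a form makes sense in every real Hilbert space, and it is nonnegative in all of them if it is nonnegative in $\mathbb R$. Let $\Psi$ be the following finite set of forms in $p=(y,g)$:

$$\sigma_i(p)=\begin{cases}\langle y^i,g^i\rangle,&i\in\mathcal A\cup\mathcal B,\\ \langle y^i,g^i\rangle-\|g^i\|^2/L_i,&i\in\mathcal C,\end{cases}\qquad \sigma_i'(p)=L_i^2\|y^i\|^2-\|g^i\|^2,\quad i\in\mathcal B.$$

Put

$$\sigma=\sum_{i=1}^m\sigma_i,\qquad \nu(p)=\max\Big\{0,\ \max_{\phi\in\Psi}\big(-\phi(p)\big)\Big\}.$$

We call $p$ *admissible* if $\nu(p)=0$. Every multiple of a difference of two points of $G$ is admissible.

The letter $K$ denotes positive constants that may change from line to line. They may depend on the partition, the $L_i$, and the matrices and Lyapunov function of Section 3. They never depend on the instance, the starting points or the number of iterations.

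**Lemma 2.1.** *Let $(p_a)$ be a countable family in $G$. Let $t_a\ge0$ satisfy $\sum t_a=1$ and $\sum t_a\|p_a\|^2<\infty$. Then $\bar p=\sum t_ap_a$ satisfies*

$$\operatorname{dist}(\bar p,G)^2\le K\sum_{a,b}t_at_b\,\sigma(p_a-p_b).$$

*Proof.* For every quadratic form $\phi$ and every $q$,

$$\sum_at_a\phi(q-p_a)=\phi(q-\bar p)+\frac12\sum_{a,b}t_at_b\,\phi(p_a-p_b).\tag{5}$$

Write $\bar p=(\bar y,\bar g)$. By Minty's theorem we can choose $q=(y,g)\in G$ with $y^i+g^i=\bar y^i+\bar g^i$ for $i\notin\mathcal C$, and $y^i=\bar y^i$ for $i\in\mathcal C$. Then $\sigma(q-\bar p)\le-\|q-\bar p\|^2/K$. For $\phi=\sigma$ the left side of (5) is nonnegative, and the result follows. □

**Lemma 2.2.** *If $p_n\in G$, $p_n\rightharpoonup p$, $\sum_ig_n^i\to0$ and $y_n^i-y_n^j\to0$ for all $i,j$, then $p\in G$.*

*Proof.* We have $\sum_i\langle y_n^i,g_n^i\rangle\to0=\sum_i\langle y^i,g^i\rangle$. Hence the monotonicity inequality in $H^m$ between $p_n$ and any point of $G$ passes to the limit. Since $G$ is the graph of a maximal monotone operator on $H^m$, it contains $p$. □

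**Lemma 2.3.** *Let $\phi_0,\dots,\phi_r$ be quadratic forms in the same variables. Suppose that, in every real Hilbert space, $\phi_1,\dots,\phi_r\ge0$ implies $\phi_0\ge0$. Suppose also that $\phi_1,\dots,\phi_r$ are all positive at some tuple in some such space. Then $\phi_0\ge\sum_{j\ge1}\kappa_j\phi_j$ identically, for some $\kappa_j\ge0$.*

*Proof.* The forms are linear functions of the Gram matrix, which ranges over the positive semidefinite cone. Apply the Lagrange multiplier theorem under Slater's condition. □

## 3 Main Results

An algorithm is specified by real matrices $P\in\mathbb R^{d\times d}$, $Q\in\mathbb R^{d\times m}$, $R\in\mathbb R^{m\times d}$ and $S\in\mathbb R^{m\times m}$.

**Assumption 3.1.**

(i) $S$ is lower triangular, with $S_{ii}<0$ for $i\in\mathcal A$ and $S_{ii}=0$ otherwise.

(ii) The map $(s,g)\mapsto(Rs+Sg,g)$ is a bijection from $\{(s,g)\in\mathbb R^d\times\mathbb R^m:Ps+Qg=s\}$ onto $\{(x\mathbf 1,g):x\in\mathbb R,\ \sum_ig^i=0\}$.

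Write $\xi_j=(s_j,p_j)$ and $p_j=(y_j,g_j)$. A *path* is a tuple $(\xi_0,\dots,\xi_k)$, with entries in a real Hilbert space, such that

$$y_j=Rs_j+Sg_j\quad(0\le j\le k),\qquad s_{j+1}=Ps_j+Qg_j\quad(0\le j<k).$$

It is *admissible* if all $p_j$ and all $p_l-p_j$ are admissible.

**Assumption 3.2.** There are $k\ge1$ and a quadratic form $V$ such that every admissible path, in every real Hilbert space, satisfies

$$V^++\|s_k-s_{k-1}\|^2\le V^-,\qquad \|s_k\|^2\le V^+,\tag{6}$$

where $V^-=V(\xi_0,\dots,\xi_{k-1})$ and $V^+=V(\xi_1,\dots,\xi_k)$.

**Algorithm 3.3.** Given $s\in H^d$, find $p(s)=(y,g)\in G$ with $y=Rs+Sg$, and put

$$Ts=Ps+Qg.$$

Starting from $s_0\in H^d$, iterate $s_{n+1}=Ts_n$.

**Remark 3.4.** (a) By Assumption 3.1(i), the pairs $(y^i,g^i)$ are uniquely determined one after another. Each needs one resolvent if $i\in\mathcal A$, and one forward evaluation otherwise.

(b) By Assumption 3.1(ii), fixed points of $T$ correspond bijectively to pairs $(x,g)$ with $g^i\in M_ix$ and $\sum g^i=0$. The linear functions $y^i-y^j$ and $\sum g^i$ of $(s,g)$ vanish whenever $Ps+Qg-s$ does. Hence

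$$\max_{i,j}\|y^i-y^j\|+\Big\|\sum_ig^i\Big\|\le K\|s-Ts\|.\tag{7}$$

(c) A piece of an orbit minus a fixed point is an admissible path. Thus (6) is the usual Lyapunov inequality, with $V$ suitably scaled. The assumption asks that it follow from monotonicity, cocoercivity and Lipschitz inequalities among the evaluation points and the solution. The difference of two orbits need not be an admissible path, so (6) does not apply to it.

Assumptions 3.1 and 3.2 are in force throughout this section.

### 3.1 Energy estimate and weak convergence

**Lemma 3.5.** *If $y=Rs+Sg$ and $p=(y,g)$, then $\|p\|^2\le K(\|s\|^2+\nu(p))$. In particular, $p(\cdot)$ and $T$ are $K$-Lipschitz.*

*Proof.* Let $z^i=(Rs)^i+\sum_{j<i}S_{ij}g^j$. If $i\in\mathcal A$, then $z^i=y^i+\gamma g^i$ with $\gamma>0$, so

$$\|y^i\|^2+\gamma^2\|g^i\|^2\le\|z^i\|^2+2\gamma\nu(p).$$

Otherwise $y^i=z^i$ and $\|g^i\|^2\le L_i^2\|y^i\|^2+K\nu(p)$. Induction on $i$ gives the first claim. Apply it to $s-s'$ and $p(s)-p(s')$ to get the second. □

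We next extend (6) to sequences that violate its hypotheses. It will be essential that the estimate also controls $\sum\sigma(p_n)$.

**Lemma 3.6.** *Let $\xi_0,\dots,\xi_N$ have entries in any real Hilbert space. Suppose that $y_n=Rs_n+Sg_n$ and that each $p_n$ is admissible. Put*

$$F=\|s_0\|+\sum_{n<N}\|s_{n+1}-Ps_n-Qg_n\|,\qquad \Lambda=\sum_{\substack{0\le n<l\le N\\ l-n\le k}}\nu(p_l-p_n).$$

*Then*

$$E:=\max_{n\le N}\|s_n\|^2+\sum_{n<N}\|\xi_{n+1}-\xi_n\|^2+\sum_{n\le N}\sigma(p_n)\le K(F^2+\Lambda).\tag{8}$$

*Proof.* **Step 1: a strictly admissible path.** By Assumption 3.1(ii), $\ker(P-I)=\mathbb Re$ for a vector $e$ with $Re=\mathbf 1$. For small $c>0$, take every $M_i$ equal to $cI$. The iteration matrix is

$$T_c=P+cQ(I-cS)^{-1}R.$$

As $c\to0$, it has eigenvalues $z_c\to1$ with unit eigenvectors $e_c\in\mathbb C^d$. All cluster points of $e_c$ are nonzero multiples of $e$. So for small $c$, every entry of $y_c=(I-cS)^{-1}Re_c$ is nonzero.

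Also $z_c\ne1$, since otherwise Assumption 3.1(ii) would give $y_c=x\mathbf 1$ with $mcx=0$. Thus $1,z_c,\dots,z_c^k$ are distinct and nonzero for small $c$. The path

$$\omega_c=\big(z_c^j\,(e_c,y_c,cy_c)\big)_{0\le j\le k}$$

in $\mathbb C=\mathbb R^2$ therefore satisfies every admissibility inequality strictly.

**Step 2: multipliers.** Paths are parametrized linearly by $(s_0,g_0,\dots,g_k)$. By Lemma 2.3 there are nonnegative coefficients such that

$$\Theta=V^--V^+-\|s_k-s_{k-1}\|^2-\sum_{\phi\in\Psi}\sum_j\kappa_{\phi,j}\,\phi(p_j)-\sum_{\phi\in\Psi}\sum_{j<l}\kappa_{\phi,j,l}\,\phi(p_l-p_j)$$

is nonnegative on all paths. We claim that $\sum_j\kappa_{\sigma_i,j}$ is a positive number $\kappa$ independent of $i$.

Let $\omega^*$ be the constant real path with value $(e,\mathbf 1,0)$. The inequality $\Theta(\omega^*)\ge0$ forces every $\kappa_{\sigma_i',j}$ to vanish, and then $\Theta(\omega^*)=0$. Since $\Theta$ is positive semidefinite, its bilinear form satisfies $\Theta(\omega^*,\omega)=0$ for every real path $\omega$. That is,

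$$V^-(\omega^*,\omega)-V^+(\omega^*,\omega)=\frac12\sum_{i,j}\kappa_{\sigma_i,j}\,g_j^i.\tag{9}$$

For constant paths the left side is zero, and $g$ can be any vector with $\sum_ig^i=0$. Hence $\kappa=\sum_j\kappa_{\sigma_i,j}$ does not depend on $i$.

Suppose $\kappa=0$, so that the right side of (9) vanishes identically. Extend (9) complex linearly and insert $\omega_c$. This gives $(1-z_c)V^-(\omega^*,\omega_c)=0$. Dividing by $1-z_c$ and letting $c\to0$ along a subsequence gives $V^-(\omega^*)=0$. But $\omega^*$ is admissible, so $V^-(\omega^*)=V^+(\omega^*)\ge\|e\|^2>0$. This proves the claim.

**Step 3: summation.** Let $\mu=\max_{n\le N}\|s_n\|$. By Lemma 3.5, $\|\xi_n\|\le K\|s_n\|$. Hence $\|\xi_n\|\le KF$ for $n\le k$, and we may assume $N>k$.

For $k\le n\le N$, consider the window $(\xi_{n-k},\dots,\xi_n)$. Let $F_n$ be the sum of its $k$ errors $\|s_{j+1}-Ps_j-Qg_j\|$, and let $\Lambda_n$ be the sum of $\nu$ over its differences. The window lies within $KF_n$ of the path with the same first state and the same $g$'s. Also $F_n\le K\mu$. So any fixed quadratic form differs on the two tuples by at most $K\mu F_n$.

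Write $V_n=V(\xi_{n-k+1},\dots,\xi_n)$. From $\Theta\ge0$ we get

$$V_n+\|s_n-s_{n-1}\|^2+\sum_{i,j}\kappa_{\sigma_i,j}\,\sigma_i(p_{n-k+j})\le V_{n-1}+K(\mu F_n+\Lambda_n).$$

Applying Lemma 2.3 to the second inequality in (6) gives, in the same way,

$$\|s_n\|^2\le V_n+K(\mu F_n+\Lambda_n).$$

Since $|V_{k-1}|\le KF^2$, summation yields

$$\|s_n\|^2+\sum_{l=k}^n\|s_l-s_{l-1}\|^2+\kappa\sum_{l=k}^{n-k}\sigma(p_l)\le K(F^2+\mu F+\Lambda).$$

Maximizing over $n$ shows that $\mu^2\le K(F^2+\Lambda)$. Now take $n=N$. The at most $2k$ missing terms $\sigma(p_l)$ are each at most $K\mu^2$. Lemma 3.5, applied to the increments, bounds $\sum\|p_{n+1}-p_n\|^2$. This proves (8). □

**Theorem 3.7.** *Suppose that $T$ has a fixed point $s^*$. Then every orbit satisfies*

$$\sup_n\|s_n-s^*\|^2+\sum_n\|s_{n+1}-s_n\|^2\le K\|s_0-s^*\|^2,\tag{10}$$

*and converges weakly to a fixed point, denoted by $T^\infty s_0$.*

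*Proof.* Let $\xi_n=(s_n,p(s_n))$ and $\xi^*=(s^*,p(s^*))$. Apply Lemma 3.6 to $\xi_n-\xi^*$, for which $\Lambda=0$. This gives (10), boundedness of $\xi_n$, and $\xi_{n+1}-\xi_n\to0$. By (7) and Lemma 2.2, every weak cluster point of $\xi_n$ has the form $(s,p(s))$ with $Ts=s$.

The rest is Opial's argument. Let $\xi'$ and $\xi''$ be two cluster points, and put $V_0(\xi)=V(\xi,\dots,\xi)$. By (6) and $\xi_{n+1}-\xi_n\to0$, both $V_0(\xi_n-\xi')$ and $V_0(\xi_n-\xi'')$ converge. Hence the bilinear expression $V_0(\xi_n,\xi'-\xi'')$ converges. Comparing its limits along the two subsequences gives $V_0(\xi'-\xi'')=0$. The constant path $\xi'-\xi''$ is admissible, so $\xi'=\xi''$ by (6). □

### 3.2 Comparison of two orbits

The next theorem does not require (4) to have a solution.

**Theorem 3.8.** *For any instance, let $s_{n+1}=Ts_n$ and $s'_{n+1}=Ts'_n+f_n$ for $n\ge0$. Put*

$$\Gamma=\|s_0-s_0'\|+\|s_0-Ts_0\|+\sum_n\|f_n\|.$$

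*Then*

$$\sup_n\|s_n-s_n'\|^2+\sum_n\|(s_{n+1}-s_n)-(s'_{n+1}-s'_n)\|^2\le K\Gamma^2.\tag{11}$$

*Proof.* We compare all time shifts of both sequences at once, with slowly varying weights. Assume $\Gamma<\infty$.

**Step 1: linear growth.** Write $s^0_n=s_n$ and $s^1_n=s'_n$, and set $s_n^\iota=s_0^\iota$ for $n<0$. For $\iota\in\{0,1\}$ and $n\in\mathbb Z$, let

$$\xi_n^\iota=(s_n^\iota,p(s_n^\iota)),\qquad f_n^\iota=s_{n+1}^\iota-Ts_n^\iota.$$

Since $T$ is Lipschitz, $\|f_n^\iota\|\le K\Gamma$ for $n<0$. Also $\sum_{n\ge0}\|f_n^\iota\|\le\Gamma$. Apply Lemma 3.6 to $\xi_n^\iota-\xi_0^\iota$, for which $\Lambda=0$ and $F\le K(N+1)\Gamma$. With Lemma 3.5 this gives

$$\|\xi_n^\iota-\xi_0^0\|\le K(1+|n|)\Gamma\qquad(n\in\mathbb Z).\tag{12}$$

**Step 2: the shifts.** Let $\mathcal I=\{0,1\}\times\mathbb Z$. For $a=(\iota,l)\in\mathcal I$, write

$$\xi_n^a=\xi_{n+l}^\iota,\qquad f_n^a=f_{n+l}^\iota,\qquad a+j=(\iota,l+j).$$

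Fix $0<\theta\le1/k$, and let $\pi$ be the probability on $\mathcal I$ with $\pi_{(\iota,l)}$ proportional to $e^{-\theta|l|}$. Constants that depend on $\theta$ are written $K_\theta$.

By (12), the entries of

$$\hat\xi_n=(\hat s_n,\hat p_n)=(\xi_n^a-\xi_n^b)_{a,b\in\mathcal I}$$

lie in the Hilbert space $L^2(\pi\otimes\pi;H)$. Each $\hat p_n$ is admissible, because

$$\phi(\hat p_n)=\sum_{a,b}\pi_a\pi_b\,\phi(p_n^a-p_n^b)\ge0\qquad(\phi\in\Psi).$$

Let $E,F,\Lambda$ be the quantities of Lemma 3.6 for $\hat\xi_0,\dots,\hat\xi_N$. All are finite, and Step 1 gives

$$F\le\|\hat s_0\|+2\sum_a\sqrt{\pi_a}\sum_{n\ge0}\|f_n^a\|\le K_\theta\Gamma.\tag{13}$$

**Step 3: the increments are almost admissible.** We claim that, for $1\le j\le k$,

$$\nu(\hat p_{n+j}-\hat p_n)\le K\sqrt\theta\,\Big(\|\hat p_{n+j}-\hat p_n\|^2+\sigma(\hat p_n)\Big),\tag{14}$$

with $K$ independent of $\theta$.

Fix $n$ and $j$. Write $p^a=p_n^a\in G$ and $u^a=p^{a+j}-p^a$. Shifting the index of summation gives

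$$\bar u:=\sum_a\pi_au^a=\sum_b\gamma_bp^b,\qquad\gamma_b=\pi_{b-j}-\pi_b.$$

Here $\sum\gamma_b=0$ and $|\gamma_b|\le2k\theta\pi_b$. Let $\gamma_b^\pm$ be the positive and negative parts, and put $t=\sum\gamma_b^+=\sum\gamma_b^-\le1$. Then

$$u^a-\bar u=(1+t)(q_1^a-q_0^a),$$

where

$$q_1^a=\frac{p^{a+j}+\sum_b\gamma_b^-p^b}{1+t},\qquad q_0^a=\frac{p^a+\sum_b\gamma_b^+p^b}{1+t}.$$

Both are convex combinations of points of $G$. By Lemma 2.1 and the bound on $\gamma_b$,

$$\operatorname{dist}(q_0^a,G)^2\le K\theta\Big(\sum_b\pi_b\,\sigma(p^a-p^b)+\sigma(\hat p_n)\Big).$$

The same bound holds for $q_1^a$, with $p^{a+j}$ in place of $p^a$. Let $\varepsilon_a$ be the distance from $u^a-\bar u$ to the set of admissible pairs. This set contains $(1+t)(G-G)$, and $\pi_a\le3\pi_{a+j}$. Therefore

$$\sum_a\pi_a\varepsilon_a^2\le K\theta\,\sigma(\hat p_n).\tag{15}$$

For $\phi\in\Psi$ we have

$$\phi(u^a-\bar u)\ge-K\varepsilon_a\big(\|u^a-\bar u\|+\varepsilon_a\big).$$

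The algebraic identity (5) gives

$$\phi(\hat p_{n+j}-\hat p_n)=2\sum_a\pi_a\phi(u^a-\bar u),\qquad\|\hat p_{n+j}-\hat p_n\|^2=2\sum_a\pi_a\|u^a-\bar u\|^2.$$

By (15) and the Cauchy–Schwarz inequality,

$$-\phi(\hat p_{n+j}-\hat p_n)\le K\sqrt{\theta\,\sigma(\hat p_n)}\;\|\hat p_{n+j}-\hat p_n\|+K\theta\,\sigma(\hat p_n).$$

This proves (14).

**Step 4: conclusion.** Summing (14) gives $\Lambda\le K\sqrt\theta\,E$. By (8) and (13),

$$E\le K_\theta\Gamma^2+K\sqrt\theta\,E.$$

Fix $\theta$ so that $K\sqrt\theta\le\frac12$. This choice depends only on the algorithm, so $E\le K\Gamma^2$ for every $N$. The coordinate $a=(0,0)$, $b=(1,0)$ of $\hat s_n$ is $s_n-s_n'$, and it has a fixed positive weight. Letting $N\to\infty$ proves (11). □

The single evaluation per iteration enters in Step 3. Every inequality between iterates compares the same component at two different times, so its mean $\bar u$ has the small coefficients $\gamma_b$. An inequality between two evaluations in the same iteration does not have this form.

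**Theorem 3.9.** *For any instance, the residuals $r_n=\|s_n-Ts_n\|$ of an orbit satisfy $r_n\le Kr_l$ whenever $l\le n$. If $T$ has a fixed point $s^*$, then*

$$r_n^2\le\frac{K\|s_0-s^*\|^2}{n+1}\quad\text{for all }n\ge0,\qquad\text{and}\qquad nr_n^2\to0.$$

*Proof.* The first claim is Theorem 3.8 for the orbits of $s_l$ and $s_{l+1}$. It implies

$$(n+1)r_n^2\le K\sum_{n/2\le l\le n}r_l^2.$$

Now use (10). □

**Theorem 3.10.** *Let $s^*$ be a fixed point, and let $s_n,s_n',f_n$ be as in Theorem 3.8. Suppose that $0<\delta\le D/2$, $\|s_0-s^*\|\le D$ and $\|s_0-s_0'\|+\sum\|f_n\|\le\delta$. Then*

$$\sup_n\|s_n-s_n'\|\le\frac{KD}{\sqrt{\log(D/\delta)}}.\tag{16}$$

*If all $f_n$ vanish, the same bound holds for $\|T^\infty s_0-T^\infty s_0'\|$.*

*Proof.* Let $K_0\ge2$ be a Lipschitz constant for $T$ from Lemma 3.5, and put

$$l=\Big\lfloor\frac{\log(D/\delta)}{2\log K_0}\Big\rfloor.$$

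For $n\le l$ we have $\|s_n-s_n'\|\le K_0^l\delta\le\sqrt{D\delta}$. For $n\ge l$, apply Theorem 3.8 from time $l$, together with Theorem 3.9, to get

$$\|s_n-s_n'\|\le K\Big(\sqrt{D\delta}+\frac D{\sqrt{l+1}}\Big).$$

Since $\sqrt{\delta/D}\le1/\sqrt{\log(D/\delta)}$, this proves (16). The last claim follows from weak lower semicontinuity of the norm. □

### 3.3 Sharpness for every algorithm

The example below has three parts. The first coordinate is a clock, which runs for $N$ iterations in a ball of radius $O(\sqrt N)$. Driven by the clock, the second coordinate amplifies a small perturbation. The third records the perturbation permanently.

**Lemma 3.11.** *Suppose $\mathcal B\ne\emptyset$. There are $\rho>1$ and $N_0$ with the following property. For each $N\ge N_0$ there are an instance on a separable Hilbert space, with $T0=0$, and points $s,s'$ in the range of $T$ such that*

$$\|s\|\le K\sqrt N,\quad\|s-Ts\|\le K,\quad\|s-s'\|\le K\rho^{-N/2},\quad\|T^\infty s-T^\infty s'\|\ge1/K.$$

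*Proof.* Fix $i\in\mathcal B$ and put $L=L_i$. We take $M_i=B$, with $B0=0$, and set all other operators to zero. Let $Q_i$ be the $i$th column of $Q$ and $R_i$ the $i$th row of $R$. Then

$$Ts=Ps+Q_iB(R_is).$$

**Step 1: slow linear orbits.** Apply Theorem 3.7 with $B=0$ on $\mathbb R$. It gives $P^n\to ew$, with $e$ as in Lemma 3.6 and $w$ a row vector satisfying $wP=w$ and $we=1$. So $1$ is a simple eigenvalue of $P$, and all other eigenvalues lie in the open unit disc.

Put $\tau=-wQ_i$. If $\tau=0$, then $Q_i\in\operatorname{ran}(I-P)$. There would then be a pair $(s,g)$ with $Ps+Qg=s$ and $\sum_jg^j=1$, contrary to Assumption 3.1(ii). Thus $\tau\ne0$, and the functions

$$c(z)=\frac1{R_i(zI-P)^{-1}Q_i}=\frac{1-z}\tau+O(|1-z|^2),\qquad v(z)=c(z)(zI-P)^{-1}Q_i$$

extend analytically across $z=1$, with real Taylor coefficients. They satisfy

$$R_iv(z)=1,\qquad zv(z)=Pv(z)+Q_ic(z).\tag{17}$$

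If $\tau<0$, a real $z>1$ close to $1$ has $0<c(z)<L$. Then $z^nv(z)$ is an unbounded orbit for $B=c(z)I$, contrary to (10). Hence $\tau>0$.

**Step 2: the amplifier.** Let $\gamma=L/8$ and $P_\alpha=P+\alpha Q_iR_i$. Since $R_iP^{j-1}Q_i\to-\tau$, some finite sum of the squares of these numbers exceeds $\gamma^{-2}$. By continuity we can fix $\rho>1$, and then $0<\alpha\le L/16$, so that $P_\alpha$ has spectral radius less than $\rho$ and

$$\sum_{j\ge1}\rho^{-2j}\big(R_iP_\alpha^{j-1}Q_i\big)^2>\gamma^{-2}.$$

Let $(b_n)_{n\in\mathbb Z}$ be an orthonormal basis of a space $Y$, and put

$$\tilde s_n=\sum_{j\ge1}\rho^{n-j}P_\alpha^{j-1}Q_i\,b_{n-j},\qquad\zeta_n=R_i\tilde s_n.$$

Then $\zeta_n\perp b_n$ and $\|\zeta_n\|=\rho^n\|\zeta_0\|>\rho^n/\gamma$. So there is a skew linear operator $J_n$ of rank two with $\|J_n\|\le\gamma$ and $J_n\zeta_n=\rho^nb_n$. Consequently,

$$\tilde s_{n+1}=P\tilde s_n+Q_i(\alpha\zeta_n+J_n\zeta_n).\tag{18}$$

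Multiply all $\tilde s_n$ and $\zeta_n$ by one scalar so that $\|\zeta_n\|=a\rho^{n-N}$, where $a\in(0,1]$ will be fixed in Step 4. Then (18) still holds, and $\|\tilde s_n\|\le K\rho^{n-N}$.

Let $\chi(r)=1$ for $r\le1$, and $\chi(r)=\max\{0,1-(\alpha/\gamma)\log r\}$ for $r\ge1$. Define

$$\Omega_n(\zeta)=\chi\big(\|\zeta\|/\|\zeta_n\|\big)\,J_n\zeta.$$

Then $\Omega_n(0)=0$, $\Omega_n(\zeta_n)=J_n\zeta_n$, and $\|\Omega_n(\zeta)\|\le\gamma e^{\gamma/\alpha}a\rho^{n-N}$ for all $\zeta$.

Away from the origin and two spheres, the derivative of $\Omega_n$ is

$$\chi(r)J_n+r\chi'(r)\,\langle\hat\zeta,\cdot\,\rangle J_n\hat\zeta,\qquad r=\frac{\|\zeta\|}{\|\zeta_n\|},\quad\hat\zeta=\frac\zeta{\|\zeta\|}.$$

The second term has norm at most $\alpha$. Its symmetric part has norm at most $\alpha/2$, because $J_n\hat\zeta\perp\hat\zeta$. Integrating along segments, we find that

$$\Omega_n\text{ is }(\gamma+\alpha)\text{-Lipschitz},\qquad\tfrac\alpha2I+\Omega_n\text{ is monotone}.\tag{19}$$

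**Step 3: the clock.** On the disc $|z-(1-\eta)|\le\eta$ we have $|1-z|^2\le2\eta\operatorname{Re}(1-z)$. Since $\tau>0$, we can fix $\eta\in(0,1)$ so small that $c$ and $v$ are analytic near this disc, and $\operatorname{Re}c\ge0$ and $|c|\le L/4$ on it.

Let $U$ be the bilateral shift on $X=\ell^2(\mathbb Z)$, and put $Z=(1-\eta)I+\eta U$. By the spectral theorem, the real linear operator $B_0=c(Z)$ is monotone and has norm at most $L/4$. By (17), $v(Z)Z^nx_0$ is an orbit for $B_0$, with evaluation points $Z^nx_0$.

Put $W=\sqrt N$ and $j_0=\lceil\eta N+2W\rceil$. Let $u_0\in X$ be the unit vector whose $j$th entry is proportional to $e^{-j/W}$ for $j\ge0$ and is zero for $j<0$. Take $x_0=Wu_0$ and $u=U^{j_0}u_0$. Then

$$\psi(j):=\langle u,U^jx_0\rangle=We^{-|j-j_0|/W}.$$

Let $t_n^0=\langle u,Z^nx_0\rangle$. If $\mathsf b_n$ is a binomial random variable with parameters $n$ and $\eta$, then

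$$t_{n+1}^0-t_n^0=\eta\,\mathbb E\big[\psi(\mathsf b_n+1)-\psi(\mathsf b_n)\big].$$

Checking the cases $j<j_0$ and $j\ge j_0$ separately gives

$$\psi(j+1)-\psi(j)\ge W(e^{1/W}-1)\big(e^{\vartheta}-2e^{2\vartheta}\big),\qquad\vartheta=\frac{j-j_0}W.$$

Take $j=\mathsf b_n$ with $n\le N$. The mean $\bar\vartheta$ of $\vartheta$ satisfies

$$-3-\eta(N-n)/W\le\bar\vartheta\le-2.$$

Jensen's inequality gives $\mathbb Ee^\vartheta\ge e^{\bar\vartheta}$, and Hoeffding's lemma gives $\mathbb Ee^{2\vartheta}\le e^{2\bar\vartheta+1/2}$. Since $2e^{-3/2}<\frac12$ and $W(e^{1/W}-1)\ge1$, we obtain $t_{n+1}^0-t_n^0\ge\frac\eta2e^{\bar\vartheta}$.

Choose $N_0\ge2$ with $e^{\eta/\sqrt{N_0}}\le\rho$, and put $c_1=\eta e^{-3}/4$. Then

$$t_{n+1}^0-t_n^0\ge2c_1\rho^{n-N}\qquad(0\le n\le N).\tag{20}$$

**Step 4: coupling.** For $\varepsilon>0$, let $h_n=\varepsilon(\rho^{n-N}-\rho^{-N})$. Define

$$\bar s_0=v(Z)x_0,\qquad\bar s_{n+1}=P\bar s_n+Q_i(B_0R_i\bar s_n+h_nu),\qquad t_n=\langle u,R_i\bar s_n\rangle.\tag{21}$$

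By (10), the powers of the linear iteration map for $B_0$ have norm at most $K$. Hence

$$|t_n-t_n^0|\le K\sum_{j<n}h_j\le K\varepsilon\rho^{n-N}.$$

For all small $\varepsilon$, independently of $N$, (20) now gives $t_{n+1}-t_n\ge c_1\rho^{n-N}$ for $0\le n<N$. Also $t_0>0$.

Let $h(t)$ and $\Omega(t,\zeta)$ equal $h_n$ and $\Omega_n(\zeta)$ at $t=t_n$, for $0\le n\le N$. Extend them affinely in $t$ between these nodes, and constantly in $t$ outside $[t_0,t_N]$. On $(t_n,t_{n+1})$ we have

$$h'=\varepsilon(\rho-1)\lambda_n,\qquad\|\partial_t\Omega\|\le Ka\lambda_n,\qquad\text{where }\lambda_n=\frac{\rho^{n-N}}{t_{n+1}-t_n}\le\frac1{c_1}.$$

Here $K$ is independent of $a$ and $\varepsilon$. So we can fix first $\varepsilon$ and then $a$, both independent of $N$, such that

$$\sup h'+\sup\|\partial_t\Omega\|\le L/4,\qquad\|\partial_t\Omega\|^2\le2\alpha h'.$$

By (19), the map $\mathcal D(t,\zeta)=(h(t),\alpha\zeta+\Omega(t,\zeta))$ is $L/2$-Lipschitz. To see that it is monotone, put $\Delta=(h(t)-h(t'))(t-t')\ge0$. The Cauchy–Schwarz inequality gives $\|\Omega(t,\zeta)-\Omega(t',\zeta)\|\le\sqrt{2\alpha\Delta}$. Together with (19), this yields

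$$\big\langle\mathcal D(t,\zeta)-\mathcal D(t',\zeta'),(t-t',\zeta-\zeta')\big\rangle\ge\Delta-\sqrt{2\alpha\Delta}\,\|\zeta-\zeta'\|+\frac\alpha2\|\zeta-\zeta'\|^2\ge0.$$

**Step 5: the operator and its limits.** On $H=X\times Y\times\mathbb R$, define

$$\Phi(x,\zeta,q)=\frac L{16}\max\Big\{0,\ \frac{\langle\zeta_N,\zeta\rangle}a-q-\frac a\rho\Big\}^2,$$

$$B(x,\zeta,q)=\Big(B_0x+h(\langle u,x\rangle)u,\ \ \alpha\zeta+\Omega(\langle u,x\rangle,\zeta),\ \ 0\Big)+\nabla\Phi(x,\zeta,q).$$

The function $\Phi$ is convex with $L/4$-Lipschitz gradient. Thus $B$ is monotone and $L$-Lipschitz. Since $t_0>0$ and $h_0=0$, we have $B0=0$.

The last two coordinates of the orbit of $(\bar s_0,0,0)$ vanish for all time. For $n<N$ we have $\|\zeta_n\|\le a/\rho$, so $\nabla\Phi(x,\zeta_n,0)=0$. Therefore (18) and (21) give

$$T^n(\bar s_0,0,0)=(\bar s_n,0,0),\qquad T^n(\bar s_0,\tilde s_0,0)=(\bar s_n,\tilde s_n,0)\qquad(0\le n\le N).$$

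Apply the row vector $w$ to the third coordinate of the second orbit. At each iteration the resulting number changes by $-\tau\,\partial_q\Phi\ge0$. At iteration $N$ the change is $\tau La(1-1/\rho)/8$. Hence the limits of the two orbits are at distance at least $1/K$.

Let $s$ and $s'$ be the points of these orbits at time $\lceil N/2\rceil$. Since $\|\bar s_0\|\le K\sqrt N$, the other three bounds follow from (10), Theorem 3.9 and Step 2. □

**Theorem 3.12.** *Suppose $\mathcal B\ne\emptyset$. There is a single instance on a separable Hilbert space, with $T0=0$, that has the following property. For every $0<\delta\le\frac12$ there are $s,s'$ in the range of $T$ with*

$$\|s\|\le1,\qquad\|s-s'\|\le\delta,\qquad\|T^\infty s-T^\infty s'\|\ge\frac1{K\sqrt{\log(1/\delta)}}.$$

*Proof.* Let $B_N$ be the operator constructed in Lemma 3.11, and let $D_N=K\sqrt N\ge1$ bound $\|s\|$ there. Replace $B_N$ by $x\mapsto B_N(D_Nx)/D_N$. This preserves monotonicity and the Lipschitz constant, and divides orbits by $D_N$.

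All these operators vanish at the origin, so their Hilbert direct sum over $N\ge N_0$ is monotone and $L$-Lipschitz. Take it as $M_i$, with the other operators zero.

Given $\delta$, choose the least $N\ge N_0$ for which the bound $K\rho^{-N/2}$ in Lemma 3.11 is at most $\delta$. Then $N\le K\log(1/\delta)$. The rescaled points in the $N$th summand have limits at distance at least $1/(K\sqrt N)$. □

**Remark 3.13.** Suppose $\mathcal B\ne\emptyset$.

(a) In the instance of Theorem 3.12, $T^\infty$ is not Hölder continuous on bounded sets, for any exponent. In particular, no equivalent norm makes $T$ nonexpansive, even if the norm may depend on the operators.

(b) By Lemma 3.11, the term $\|s_0-Ts_0\|$ in Theorem 3.8 cannot be removed. Nor can its coefficient be made arbitrarily small by enlarging the coefficient of $\|s_0-s_0'\|$.

(c) These are worst-case statements. The examples are infinite-dimensional and use a nondifferentiable operator. We claim no lower bound in a fixed dimension or for operators with a Lipschitz derivative.

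## 4 Applications

We return to (1), with $M_1=B$, $M_2=C$ and $M_3=A$. For $\lambda>0$, put $\ell_1=\lambda L_1$ and $\ell_2=\lambda L_2$. Both algorithms below use the state $s=(x,x^-,b^-)$, which represents $(x_n,x_{n-1},\lambda Bx_{n-1})$. Every point in the range of $T$ has this form, so Theorem 3.12 applies to their usual initialization.

For an admissible path with $k=2$, write

$$x_j=y_j^1,\qquad b_j=\lambda g_j^1,\qquad\Delta_j=x_j-x_{j-1}.$$

Then $\|b_j\|\le\ell_1\|x_j\|$ for all $j$. For $j=1,2$ we have $\|b_j-b_{j-1}\|\le\ell_1\|\Delta_j\|$ and $s_j=(x_j,x_{j-1},b_{j-1})$.

### 4.1 Application to the inertial outer reflected algorithm

**Proposition 4.1.** *Let $\beta\in\mathbb R$. Algorithm (3) satisfies Assumptions 3.1 and 3.2 if*

$$\ell_1<\tfrac13,\qquad\ell_2(1-\ell_1+|\beta|)^2<2(1-\ell_1)(1-3\ell_1).\tag{22}$$

*Proof.* The algorithm is given by

$$y^1=x,\qquad y^2=x+\beta(x-x^-),\qquad y^3=x-\lambda(g^1+g^2+g^3),$$

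$$Ts=(y^3-\lambda g^1+b^-,\ x,\ \lambda g^1).$$

The fixed point equations are $x^-=x$, $b^-=\lambda g^1$ and $\sum g^i=0$. So Assumption 3.1 holds.

On an admissible path, put $u_j=x_j+b_{j-1}$, $c=\lambda g_1^2$ and $v=y_1^3-x_1$. Then $v=u_2-u_1=\Delta_2+b_1-b_0$, and

$$0\le\lambda\sigma(p_1)=-\langle v,u_1+b_1-b_0\rangle-\|v\|^2+\langle c,\beta\Delta_1-v\rangle-\|c\|^2/\ell_2.$$

Maximizing the last two terms over $c$ gives

$$\|u_2\|^2-\|u_1\|^2\le-\|v\|^2+2\ell_1\|v\|\|\Delta_1\|+\frac{\ell_2}2\big(\|v\|+|\beta|\|\Delta_1\|\big)^2.$$

Let $t=\|v\|/(1-\ell_1)$. We use $2t\|\Delta_1\|\le t^2+\|\Delta_1\|^2$ and

$$\big((1-\ell_1)t+|\beta|\|\Delta_1\|\big)^2\le(1-\ell_1+|\beta|)\big((1-\ell_1)t^2+|\beta|\|\Delta_1\|^2\big).$$

These give

$$\|u_2\|^2-\|u_1\|^2\le-(\mu+\epsilon)t^2+\mu\|\Delta_1\|^2,$$

where

$$\mu=\ell_1(1-\ell_1)+\tfrac{\ell_2}2|\beta|(1-\ell_1+|\beta|),\qquad\epsilon=(1-\ell_1)(1-3\ell_1)-\tfrac{\ell_2}2(1-\ell_1+|\beta|)^2>0.$$

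Also $\|\Delta_2\|\le(1-\ell_1)t+\ell_1\|\Delta_1\|$, so by convexity

$$\|\Delta_2\|^2-\|\Delta_1\|^2\le(1-\ell_1)\big(t^2-\|\Delta_1\|^2\big).$$

Hence $V_j=\|u_j\|^2+\frac{\mu+\epsilon/2}{1-\ell_1}\|\Delta_j\|^2$ satisfies

$$V_2+\tfrac\epsilon2\big(t^2+\|\Delta_1\|^2\big)\le V_1.$$

We have $\|s_2-s_1\|^2\le K(t^2+\|\Delta_1\|^2)$. Finally, $(1-\ell_1)\|x_2\|\le\|u_2\|+\ell_1\|\Delta_2\|$, which gives $\|s_2\|^2\le KV_2$. So a multiple of this form satisfies (6). □

**Remark 4.2.** Condition (22) covers the parameters of [18], where $0\le\beta\le1$ and $\ell_1+\ell_2(1+2\beta-\beta^2)<\frac29$. Indeed, $(1+\beta)^2\le2(1+2\beta-\beta^2)$ on $[0,1]$, so

$$\ell_2(1-\ell_1+\beta)^2<2\big(\tfrac29-\ell_1\big)\le2(1-4\ell_1)\le2(1-\ell_1)(1-3\ell_1).$$

We have given an independent proof because formula (25) of [18] has $\beta(1-\beta)$ where the identity used there gives $\beta(1+\beta)$.

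### 4.2 Application to the forward-reflected-backward algorithm

The following is the Lyapunov inequality of Malitsky and Tam [14] in the present notation.

**Proposition 4.3.** *Algorithm (2) satisfies Assumptions 3.1 and 3.2 if $0<\lambda<2/(4L_1+L_2)$.*

*Proof.* Here $y^1=y^2=x$, $y^3=x+b^--\lambda(2g^1+g^2+g^3)$ and $Ts=(y^3,x,\lambda g^1)$. The fixed point equations are the same as before.

Put $U_j=\|x_j\|^2-2\langle b_j-b_{j-1},x_j\rangle$. From $\sigma_1(p_2)+\sigma_2(p_1)+\sigma_3(p_1)\ge0$ we obtain

$$U_2-U_1\le-\big(1-\tfrac{\ell_2}2\big)\|\Delta_2\|^2-2\langle b_1-b_0,\Delta_2\rangle\le-\big(1-\ell_1-\tfrac{\ell_2}2\big)\|\Delta_2\|^2+\ell_1\|\Delta_1\|^2.$$

Choose $\mu$ with $\ell_1<\mu<1-\ell_1-\ell_2/2$. Then $V_j=U_j+\mu\|\Delta_j\|^2$ decreases by a positive multiple of $\|\Delta_1\|^2+\|\Delta_2\|^2$, and

$$V_2\ge(1-\ell_1)\|x_2\|^2+(\mu-\ell_1)\|\Delta_2\|^2.$$

So a multiple of this form satisfies (6). □

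**Corollary 4.4.** *Consider (3) under (22), or (2) with $0<\lambda<2/(4L_1+L_2)$. Let $K$ depend only on $\lambda,\beta,L_1,L_2$.*

(i) *Any two runs satisfy*

$$\sup_n\|x_n-x_n'\|\le K\big(\|x_0-x_0'\|+\|x_{-1}-x_{-1}'\|+\|x_0-x_{-1}\|+\|x_1-x_0\|\big).$$

(ii) *Let $x^*$ solve (1), and let $y_n$ be the output of the resolvent at iteration $n$. Then*

$$\|x_{n+1}-x_n\|^2+\operatorname{dist}\big(0,(A+B+C)y_n\big)^2\le\frac{K\big(\|x_0-x^*\|^2+\|x_{-1}-x^*\|^2\big)}{n+1},$$

*and the left side is $o(1/n)$.*

(iii) *Consider all instances and all pairs of runs whose initial data differ by at most $\delta\in(0,\frac12]$, one run starting within distance $1$ of a solution. The supremum of the distance between their weak limits lies between $K^{-1}/\sqrt{\log(1/\delta)}$ and $K/\sqrt{\log(1/\delta)}$.*

*Proof.* Part (i) is Theorem 3.8. Part (ii) follows from Theorem 3.9, inequality (7), and the Lipschitz continuity of $B$ and $C$. For (iii), distances between states $(x_0,x_{-1},\lambda Bx_{-1})$ are comparable to distances between the pairs $(x_0,x_{-1})$, and the fixed points are the states $(x^*,x^*,\lambda Bx^*)$. Apply Theorems 3.10 and 3.12. □

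## References

[1] A. Attia, T. Koren; Algorithmic instabilities of accelerated gradient descent, *Adv. Neural Inf. Process. Syst.* **34** (2021).

[2] H. H. Bauschke, P. L. Combettes; *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017).

[3] R. S. Burachik, C. A. Sagastizábal, B. F. Svaiter; ε-enlargements of maximal monotone operators: theory and applications, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer (1999), 25–43.

[4] Y. Cai, A. Oikonomou, W. Zheng; Finite-time last-iterate convergence for learning in multi-player games, *Adv. Neural Inf. Process. Syst.* **35** (2022).

[5] Y. Cai, W. Zheng; Accelerated single-call methods for constrained min-max optimization, *ICLR* (2023).

[6] E. R. Csetnek, Y. Malitsky, M. K. Tam; Shadow Douglas–Rachford splitting for monotone inclusions, *Appl. Math. Optim.* **80** (2019), 665–678.

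[7] M. N. Dao, M. K. Tam, T. D. Truong; Weak and strong convergence of a general splitting approach for monotone multioperator inclusions, *arXiv:2611.05884* (2026).

[8] D. Davis, W. Yin; A three-operator splitting scheme and its optimization applications, *Set-Valued Var. Anal.* **25** (2017), 829–858.

[9] N. Golowich, S. Pattathil, C. Daskalakis; Tight last-iterate convergence rates for no-regret learning in multi-player games, *Adv. Neural Inf. Process. Syst.* **33** (2020).

[10] E. Gorbunov, N. Loizou, G. Gidel; Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity, *AISTATS* (2022).

[11] E. Gorbunov, A. Taylor, G. Gidel; Last-iterate convergence of optimistic gradient method for monotone variational inequalities, *Adv. Neural Inf. Process. Syst.* **35** (2022).

[12] L. Lessard, B. Recht, A. Packard; Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* **26** (2016), 57–95.

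[13] J. Li, D. Sun, H. Wang, L. Zhang, W. Zhao; Accelerated reflected splitting with degenerate preconditioning for monotone inclusions, *arXiv:2611.36293* (2026).

[14] Y. Malitsky, M. K. Tam; A forward-backward splitting method for monotone inclusions without cocoercivity, *SIAM J. Optim.* **30** (2020), 1451–1472.

[15] M. Morin, S. Banert, P. Giselsson; Frugal splitting operators: representation, minimal lifting, and convergence, *arXiv:2206.11177* (2022).

[16] R. T. Rockafellar; *Convex Analysis*, Princeton University Press (1970). Section 28 contains the multiplier theorem used in Lemma 2.3.

[17] Z. Opial; Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* **73** (1967), 591–597. Source of the argument used in Theorem 3.7.

[18] Y. Shehu, L. O. Jolaoso, C. C. Okeke, R. Xu; Outer reflected forward-backward splitting algorithm with inertial extrapolation step, preprint (2026).

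[19] M. Upadhyaya, S. Banert, A. B. Taylor, P. Giselsson; Automated tight Lyapunov analysis for first-order methods, *Math. Program.* **209** (2025), 133–170.

[20] H. Yu, C. Zong, Y. Tang; An outer reflected forward-backward splitting algorithm for solving monotone inclusions, *arXiv:2009.12493* (2020).

[21] L. Zhang, J. Yang, A. Karbasi, N. He; Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization, *arXiv:2310.17759* (2023).
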